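# Semi-Cyclic Gradient Descent Converges by Two Linear Inequalities at the End of Each Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

This report gives a short proof of the convergence theorem of [Ma, 2020] for semi-cyclic gradient descent (SCGD), where the objective is strongly quasi-convex and the components are smooth but possibly non-convex. We examine a cycle from its last point and use two linear inequalities: one bounds the length of the cycle, and the other bounds its progress toward the minimizers. Together they show that each cycle contracts the distance to a small neighborhood of the minimizer set. The theorem follows on its whole range of learning rates, with the same contraction factor and with the error constant reduced from 12 to 9. The $\mathcal O(1/K^2)$ rate for diminishing learning rates follows by direct induction.

## 1 Introduction

In federated learning, devices often become available in a recurring order [Eichner et al., 2019]. SCGD follows this order, passing the model from device to device and taking several gradient steps on each. The main theorem of [Ma, 2020] (Theorem 3.3 there) states that, with a small constant learning rate $\eta$, the squared distance to the minimizers decays geometrically up to an error of order $\eta^2$. No convexity of the components and no bound on the iterates is assumed.

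The original proof treats a cycle as a perturbed full gradient step from its first point. It has four parts: splitting the squared distance with a tuned weight, analyzing the full gradient step, bounding a sum of squared deviations through a sum of squared steps, and solving a polynomial inequality for $\eta$. Bounds of the same kind are known for strongly convex objectives ([Ying et al., 2018], [Nguyen et al., 2020]) and strongly monotone operators ([Das et al., 2022]). Expansion at the first point remains the standard approach for non-convex components; see [Li, 2026] and the survey [Emmanouilidis, 2026]. These works also study the gain from random reshuffling, which we do not consider.

Our proof borrows two ideas. The first is to use unsquared distances and to control the error of a cycle by its step lengths. This is done in [Gürbüzbalaban et al., 2015, Section 3.2], assuming convex, twice continuously differentiable components and bounded iterates. A related error estimate appears in [Bertsekas and Tsitsiklis, 2000]. The second is that a cycle resembles an implicit gradient step, which [Mishchenko et al., 2020] exploit for convex components.

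Our contribution is to combine these ideas by measuring the cycle along a single direction, the one joining its last point to the nearest minimizer. No squared norm is then expanded. The tuned splitting, the analysis of a full gradient step and the polynomial condition all disappear, and the two sums of squares are replaced by a one-line bound on the length of the cycle. We use no earlier convergence result.

**Structure of Report** Section 2 fixes the algorithm and the assumptions. Section 3 states the one lemma we need and derives the convergence theorems. Appendix A proves the lemma, and Appendix B extends it to non-convex minimizer sets.

## 2 Setup and Related Works

Device $i$ holds a differentiable loss $f_i:\mathbb R^d\to\mathbb R$, and the objective is

$$F(\theta)=\frac1n\sum_{i=1}^n f_i(\theta).$$

**Semi-Cyclic Gradient Descent (SCGD)** A *cycle* visits each of the $n$ devices once. Device $i$ applies the update $\theta\leftarrow\theta-\eta\nabla f_i(\theta)$ a total of $E$ times and hands on the result. We write $\theta^K$ for the parameter after $K$ cycles, that is, after $T=nK$ communication rounds; this is $\theta^K_{1,0}$ in [Ma, 2020]. The order of the devices is arbitrary and may change between cycles. With $E=1$ and a fixed order, SCGD is the incremental gradient method studied in [Gürbüzbalaban et al., 2015].

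### 2.1 Assumptions

Let $\Theta^*=\arg\min F$ be non-empty. Write $\operatorname{dist}(\theta)$ for the distance from $\theta$ to $\Theta^*$ and $\operatorname{proj}(\theta)$ for the nearest point. As in [Ma, 2020], we take $\Theta^*$ to be convex, so the nearest point is unique. Appendix B shows that our results also hold without this convention.

**Assumption 2.1** ($\mu$-strong quasi-convexity). *For some $\mu>0$, every $\theta$ and its projection $\theta^*=\operatorname{proj}(\theta)$ satisfy*

$$F(\theta^*)-F(\theta)\ge\langle\nabla F(\theta),\theta^*-\theta\rangle+\frac\mu2\|\theta-\theta^*\|^2.$$

Since $F(\theta^*)\le F(\theta)$, this gives the restricted secant inequality (see [Karimi et al., 2016]):

$$\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\frac\mu2\|\theta-\theta^*\|^2.\tag{1}$$

**Assumption 2.2** ($L$-Lipschitz continuous gradient). *The maps $\nabla f_1,\dots,\nabla f_n$ are $L$-Lipschitz.*

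If $\Theta^*=\mathbb R^d$, all distances vanish and there is nothing to prove. Otherwise $\mu\le L$, because smoothness gives the reverse of the inequality in Assumption 2.1 with $L$ in place of $\mu$.

**Assumption 2.3** (Finite gradient noise). *Each $\sigma_i:=\sup_{\theta^*\in\Theta^*}\|\nabla f_i(\theta^*)\|$ is finite.*

Throughout, we abbreviate

$$\sigma^2=\frac1n\sum_{i=1}^n\sigma_i^2,\qquad h=nE\eta,\qquad \rho=\frac{3Lh\sigma}{\mu},\qquad r_K=\operatorname{dist}(\theta^K).$$

## 3 Main Results

### 3.1 Main Lemma

Let $a_+=\max\{a,0\}$, so that $(r_K-\rho)_+$ is the distance from $\theta^K$ to the $\rho$-neighborhood of $\Theta^*$. Every cycle contracts this distance.

**Lemma 3.1.** *Let Assumptions 2.1–2.3 hold and let $0<h\le\mu/(9L^2)$. Then*

$$(r_{K+1}-\rho)_+\le\Big(1-\frac{\mu h}{3}\Big)(r_K-\rho)_+.$$

*Proof.* The argument is given in Appendix A. □

### 3.2 Non-Asymptotic Analysis with Constant Learning Rate

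**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold and let $0<nE\eta\le\mu/(9L^2)$. For every order of the devices and every $K\ge0$,*

$$\operatorname{dist}^2(\theta^K)\le\Big(1-\frac13\mu nE\eta\Big)^K\operatorname{dist}^2(\theta^0)+\frac{9L^2n^2E^2\eta^2}{\mu^2}\cdot\frac1n\sum_{i=1}^n\sigma_i^2.\tag{2}$$

*In particular, (2) holds whenever $0<\eta\le C/(nE)$, where*

$$C=\min\Big\{\frac1{2L},\ \sqrt{A+B^2}-B\Big\},\qquad A=\frac{\mu^2}{24L^4},\qquad B=\frac{(4L^2-\mu^2)\mu}{16L^4}.$$

*Proof.* Put $q=1-\mu h/3\in(0,1)$ and $D=\max\{r_0,\rho\}$. Applying Lemma 3.1 to $K$ successive cycles gives $r_K\le q^KD+(1-q^K)\rho$. By convexity of the square,

$$r_K^2\le q^K(D^2-\rho^2)+\rho^2\le q^Kr_0^2+\rho^2,$$

which is (2). For the last claim, $\mu\le L$ gives $B>0$ and

$$C\le\frac{A}{2B}=\frac{\mu}{3(4L^2-\mu^2)}\le\frac{\mu}{9L^2}.\qquad\square$$

*Remark.* The constant $C$ is the one in [Ma, 2020]. Taking expectations in (2) therefore proves Theorem 3.3 of that report, with 9 in place of 12.

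**$\epsilon$-Time Complexity** Take the largest admissible $h$ for which $\rho^2\le\epsilon/2$. Then $r_K^2\le\epsilon$ once $K\ge\frac{3}{\mu h}\log(2r_0^2/\epsilon)$. For fixed $\mu,L,\sigma,r_0$, this amounts to $\mathcal O\big(\frac{n}{\sqrt\epsilon}\log\frac1\epsilon\big)$ communication rounds.

### 3.3 Asymptotic Analysis with Diminishing Learning Rate

The same lemma yields the second theorem of [Ma, 2020] (Theorem 3.4 there). That theorem requires $\alpha>2$ in the notation below, and its proof invokes Chung's lemma.

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Suppose that, for $K\ge1$, the cycle starting at $\theta^K$ uses the learning rate $\eta_0/K$, where $\alpha:=\frac13\mu nE\eta_0>1$. If $\mathbb E r_0^2<\infty$, as it is for a fixed initial point, then*

$$\limsup_{K\to\infty}K^2\,\mathbb E\operatorname{dist}^2(\theta^K)<\infty.$$

*Proof.* Choose an integer $K_0\ge 9L^2nE\eta_0/\mu$ and put $\beta=3LnE\eta_0\sigma/\mu$. For $K\ge K_0$, Lemma 3.1 applies with $\mu h/3=\alpha/K$ and $\rho=\beta/K$. Let

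$$M=\max\Big\{K_0r_{K_0},\ \frac{\alpha\beta}{\alpha-1}\Big\},$$

so that $\alpha(M-\beta)\ge M\ge0$. If $K\ge K_0$ and $r_K\le M/K$, then

$$r_{K+1}\le\frac\beta K+\Big(1-\frac\alpha K\Big)\frac{M-\beta}{K}\le\frac MK-\frac M{K^2}\le\frac M{K+1}.$$

By induction, $Kr_K\le M$ for all $K\ge K_0$. Finally, $\mathbb EM^2<\infty$, because each of the finitely many updates before $\theta^{K_0}$ turns a distance $r$ into at most $(1+\eta L)r+\eta\max_i\sigma_i$, where $\eta$ is its learning rate. □

## 4 Conclusion

- A cycle of SCGD contracts the distance to a neighborhood of the minimizers. Two linear inequalities at the last point of the cycle prove this.
- The main theorem of [Ma, 2020] follows for every order of the devices, with a smaller error constant.
- The $\mathcal O(1/K^2)$ rate follows without Chung's lemma and under a weaker condition on $\eta_0$.

## A Proof of Lemma 3.1

Let $N=nE$ and write the cycle as $x_{t+1}=x_t-\eta g_t(x_t)$ for $0\le t<N$, with $x_0=\theta^K$ and $x_N=\theta^{K+1}$. Each $\nabla f_i$ occurs $E$ times among the $g_t$. Hence $\eta\sum_tg_t=h\nabla F$, and $\eta\sum_t\|g_t(p)\|\le\frac hn\sum_i\sigma_i\le h\sigma$ for every $p\in\Theta^*$.

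Put $z=x_N$, $p=\operatorname{proj}(z)$ and $r=\|z-p\|$. The lemma is trivial if $r\le\rho$, so assume $r>\rho$ and set $u=(z-p)/r$. Let $\ell=\sum_t\|x_{t+1}-x_t\|$ be the length of the cycle. Every $x_t$ is within $\ell$ of $z$, and so within $r+\ell$ of $p$.

- **Length.** Comparing $g_t(x_t)$ with $g_t(p)$ gives

$$\ell=\eta\sum_t\|g_t(x_t)\|\le h(\sigma+Lr+L\ell).\tag{3}$$

  Since $Lh\sigma=\mu\rho/3$, $L^2h\le\mu/9$ and $Lh\le1/9$, it follows that $L\ell\le\mu(r+3\rho)/8$.

- **Progress.** Comparing $g_t(x_t)$ with $g_t(z)$, and using $\langle u,\nabla F(z)\rangle\ge\mu r/2$ from (1), gives

$$\langle u,x_0-x_N\rangle=\eta\sum_t\langle u,g_t(x_t)\rangle\ge h\Big(\frac{\mu r}{2}-L\ell\Big)\ge\frac{3\mu h}{8}(r-\rho).\tag{4}$$

The convex set $\Theta^*$ lies in the half-space $\{y:\langle u,y-p\rangle\le0\}$. Therefore $r_K\ge\langle u,x_0-p\rangle=r+\langle u,x_0-x_N\rangle$. As $r=r_{K+1}$, inequality (4) yields

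$$r_K-\rho\ge\Big(1+\frac{3\mu h}{8}\Big)(r_{K+1}-\rho).\tag{5}$$

The lemma follows, since $\mu h\le1/9$ implies $\big(1+\frac{3\mu h}{8}\big)\big(1-\frac{\mu h}{3}\big)=1+\frac{\mu h(1-3\mu h)}{24}\ge1$. □

## B Extension: Non-Convex Minimizer Sets

This appendix is not needed in the setting of [Ma, 2020]. Suppose that $\Theta^*$ is not convex and that Assumption 2.1 holds for some choice of nearest point $\operatorname{proj}(\theta)$. Convexity was used only to pass from (4) to (5), and we can integrate (4) instead.

Let $z_s=x_0+s(x_N-x_0)$ for $s\in[0,1]$, and consider the Lipschitz function $\varphi(s)=\operatorname{dist}(z_s)$. Every $x_t$ is within $\ell$ of $z_s$. Hence (3) and (4) hold with $z=z_s$, and the corresponding $p,r,u$, whenever $\varphi(s)>\rho$.

The function $s'\mapsto\|z_{s'}-p\|$ lies above $\varphi$ and touches it at $s$, so the two derivatives agree if $\varphi$ is differentiable at $s\in(0,1)$. Thus, almost everywhere on $\{\varphi>\rho\}$,

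$$\varphi'(s)=\langle u,x_N-x_0\rangle\le-\frac{3\mu h}{8}\big(\varphi(s)-\rho\big).$$

In particular, $\varphi$ decreases on every interval where it exceeds $\rho$. Since $\varphi(1)=r_{K+1}>\rho$, continuity gives $\varphi\ge r_{K+1}$ on all of $[0,1]$. Integrating over $[0,1]$ now gives (5). □
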